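\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\sd}{\mathsf d}
\newcommand{\sz}{\mathfrak s}
\newcommand{\diff}{\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Generic failure of the \textit{c}-rectified flow]{A Typical Coupling Is a Fixed Point of the \textit{c}-Rectified Flow}
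\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22; Secondary 28A75, 54E52, 68T07}

\begin{document}

\begin{abstract}
The \textit{c}-rectified flow aims to compute optimal transport by repeatedly replacing the straight interpolation of a coupling with a cheaper process that has the same time marginals. Its convergence theorems assume regularity of all iterates, and its known non-optimal fixed points are special examples. We prove that failure is generic. Let $d\ge2$, and let $P,Q$ be absolutely continuous with finite second moments, with $P$ of full support and $Q$ of unbounded support. Both may be standard Gaussian. For a dense $G_\delta$ set of couplings of $P$ and $Q$, the straight interpolation is the \emph{only} process with H\"older paths that has its time marginals. These couplings are deterministic, have fully supported interpolants, and are not optimal. Yet they are fixed by rectified flow and by \textit{c}-rectified flow, for all admissible costs at once. It follows that no convergence rate holds uniformly over smooth initial couplings of two Gaussians. We also locate the regularity that separates failure from success. Couplings with a zero-loss potential whose gradient is continuous for $0<t<1$ are dense, whereas for the quadratic cost continuity for $0\le t<1$ forces optimality. The proofs use a Besicovitch-type construction that lets beams of segments pass through one another without touching.
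\end{abstract}

\maketitle

\section{Introduction}

Rectified flow \cite{LGL23} turns a coupling of two distributions into an ordinary differential equation. One joins coupled points by straight segments, regresses velocity on position, and integrates the fitted field. The resulting process has the same time marginals as the straight interpolation, and its endpoints form a coupling of no greater cost. The \textit{c}-rectified flow of Liu \cite{Liu22} restricts the regression to a gradient class determined by a cost $c$. Its purpose is to reach the $c$-optimal coupling by iteration, using only unconstrained regressions.

Wang, Xu, Liu and Zhou \cite{WXLZ26} recently gave guarantees for this scheme. They show that ordinary rectified flow can stop at a non-optimal coupling of two Gaussians. They then prove, for fully supported marginals and any initial coupling, that \textit{c}-rectified flow converges to optimal transport if the potentials of all iterates obey uniform local $C^{2+\alpha,1+\alpha}$ bounds and an integrability condition. For jointly Gaussian initial couplings they obtain an exponential rate.

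The bounds on the iterates cannot be checked in advance, and some hypothesis is needed, since Hertrich, Chambolle and Delon \cite{HCD25} found non-optimal fixed points. The main examples there, however, have a marginal with disconnected support. This leaves three questions. Does the iteration converge from every coupling when the marginals are well behaved, for instance Gaussian? Is there a rate that depends only on the marginals, at least for smooth initial couplings? Which part of the regularity hypothesis selects the optimal coupling?

We answer the first two questions negatively and identify the relevant regularity for the third. The obstruction is marginal preservation itself. For a typical coupling, the time marginals determine the entire process, so an algorithm that preserves them has nothing to choose from.

\subsection{Our Contributions}
Let $d\ge2$, and let $P,Q$ be absolutely continuous with finite second moments, with $\supp P=\R^d$ and $\supp Q$ unbounded.

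\begin{itemize}
\item \textbf{A typical coupling is a non-optimal fixed point.} For a dense $G_\delta$ set of couplings, the straight interpolation is the only H\"older process with its time marginals (Theorem~\ref{thm:main}). Such a coupling is fixed by every marginal-preserving rectification, whatever the cost or the class of velocity fields. The initial couplings from which \textit{c}-rectified flow reaches optimal transport therefore form a meagre set.

\item \textbf{There is no uniform rate, even for smooth couplings of Gaussians.} Given any coupling of two Gaussians and any $K$, some smooth diffeomorphism has its first $K$ iterates arbitrarily close to that coupling (Corollary~\ref{cor:gauss}). The same holds for initial couplings with a smooth positive density.

\item \textbf{Optimality is decided at the initial time.} A dense set of fixed points has exact zero-loss potentials with gradient continuous on $(0,1)\times\R^d$ (Theorem~\ref{thm:potential}). For the quadratic cost, continuity on $[0,1)\times\R^d$ forces optimality, and local boundedness and equicontinuity there force convergence (Theorem~\ref{thm:positive}).
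\end{itemize}

\subsection{Related Works}

Liu \cite[Theorem~5.6]{Liu22} related fixed points, zero loss and optimality for $C^{2,1}$ potentials. The closest work to ours is \cite{HCD25}. It shows that this relation needs a support condition, and it conjectures that the smoothness requirement can be lowered. Besides the examples with disconnected support, it contains an irregular example with fully supported interpolants. It also observes that the coupling $(X,-X)$ of two standard Gaussians has zero loss, although all its paths meet at the origin and their continuation is not determined. Further examples concerning supports appear in \cite[Appendix~A.2]{ZHYL26}. These are constructions for particular marginals. In our theorem the marginals are prescribed, and the fixed points are generic among all their couplings.

Chambolle and Hertrich \cite{CH26} define weak rectified couplings, which exist for every input, and our results apply to that notion. They show by example that a limit of straight couplings need not be straight. Theorem~\ref{thm:main} shows that, under our assumptions, every coupling is such a limit. They also prove conditional optimality results when minibatch optimal transport is inserted between rectification steps. That operation changes the time marginals, as does the noise injection of \cite{HCD25}. Our results show that some operation of this kind is necessary for convergence from every initialization.

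The geometry behind our proof is classical. Larman \cite{Lar71} constructed disjoint segments in $\R^3$ whose endpoints have positive volume, and Ambrosio, Kirchheim and Pratelli \cite{AKP04} gave a related example in optimal transport. Lemma~\ref{lem:brush} is a weighted form of the digit construction of Besicovitch sets \cite{Saw87,Wol99}, and its use to obtain small shadows is in the spirit of Davies \cite{Dav52}. K\"orner \cite{Kor03} applied Baire category to Besicovitch sets. The iteration that builds our potentials follows the scheme of Alberti's Lusin theorem for gradients \cite{Alb91}. Our problem has two additional requirements. Both endpoint laws must be matched exactly, and paths must be unable to move from one segment to another, which disjointness alone does not ensure.

\subsection{Organization}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:generic} states the genericity theorem and its consequences, and Section~\ref{sec:threshold} treats the regularity of potentials. Appendix~\ref{app:separation} contains the geometric construction. Appendices~\ref{app:generic} and~\ref{app:threshold} derive the theorems from it.

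\subsection{Notations}
A point $\ell=(x,y)\in\R^{2d}$ is called a \emph{segment}. Its position at time $t$ is $\ell_t=(1-t)x+ty$, and its velocity is $v(\ell)=y-x$. Note that $|\ell_t-\ell'_t|\le|\ell-\ell'|$ for $t\in[0,1]$. The segment \emph{meets} a set $D\subset[0,1]\times\R^d$ if $(t,\ell_t)\in D$ for some $t$. For $K\subset\R^{2d}$, put $K(t)=\{\ell_t:\ell\in K\}$.

We write $B_R$ for the open ball of radius $R$ about $0$ in $\R^d$, and $|A|$ for the Lebesgue measure of a set. The total variation norm of a measure is $\|\cdot\|$. The marginals of a measure $\alpha$ on $\R^{2d}$ are $\alpha^0$ and $\alpha^1$, and we identify absolutely continuous measures with their densities.

\section{Background}\label{sec:background}

\subsection{Couplings and Their Realizations}
The following assumption holds throughout.

\begin{assumption}\label{ass}
The dimension satisfies $d\ge2$. The probability measures $P,Q$ on $\R^d$ are absolutely continuous and have finite second moments, $\supp P=\R^d$, and $\supp Q$ is unbounded.
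\end{assumption}

Let $\Pi$ be the set of couplings of $P$ and $Q$. We metrize weak convergence by
\[
\sd(\pi,\pi')=\inf\bigl\{\E\min(1,|\ell-\ell'|):\ \ell\sim\pi,\ \ell'\sim\pi'\bigr\}.
\]
The space $(\Pi,\sd)$ is compact. Since the marginals are fixed, its topology is also that of the $2$-Wasserstein distance.

For $\pi\in\Pi$, the \emph{straight interpolation} is the process $X_t=(1-t)X_0+tX_1$ with $(X_0,X_1)\sim\pi$. Let $\mu^\pi_t$ be the law of $X_t$.

\begin{definition}
A \emph{realization} of $\pi$ is a random continuous path $Z:[0,1]\to\R^d$ with $Z_t\sim\mu_t^\pi$ for every $t$. The coupling $\pi$ is \emph{rigid} if every realization with almost surely H\"older paths has the law of the straight interpolation. The H\"older exponent and constant may depend on the path.
\end{definition}

\subsection{Rectified and \textit{c}-Rectified Flow}
A cost $c\in C^1(\R^d)$ is \emph{admissible} if it is strictly convex and
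\begin{equation}\label{eq:growth}
C^{-1}|z|^p-C\le c(z)\le C(1+|z|^2)
\end{equation}
for some $p>1$ and $C>0$. This includes the quadratic cost and the costs with two-sided Hessian bounds used in \cite{WXLZ26}. The \textit{c}-rectified loss of a potential $f$ is
\[
L_{\pi,c}(f)=\int_0^1\E\,m_c\bigl(X_1-X_0,\nabla f_t(X_t)\bigr)\,\diff t,
\qquad m_c(v,\xi)=c(v)+c^*(\xi)-\langle v,\xi\rangle\ge0.
\]
Rectified flow solves $\dot Z_t=\bar v_t(Z_t)$, where $\bar v_t(z)=\E[X_1-X_0\mid X_t=z]$. The \textit{c}-rectified flow solves
\begin{equation}\label{eq:ode}
\dot Z_t=\nabla c^*\bigl(\nabla f_t(Z_t)\bigr),
\end{equation}
where $f$ minimizes $L_{\pi,c}$. In both cases $Z_0\sim P$, and the output is the law of $(Z_0,Z_1)$.

We treat these steps together. Let $\cR_c(\pi)$ be the set of laws of $(Z_0,Z_1)$, where $Z$ is a realization of $\pi$ with absolutely continuous paths and
\begin{equation}\label{eq:action}
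\E\int_0^1c(\dot Z_t)\,\diff t\le\E\,c(X_1-X_0).
\end{equation}
A \emph{$c$-orbit} is a sequence with $\pi_{k+1}\in\cR_c(\pi_k)$ for every $k$.

Whenever the \textit{c}-rectified step is well defined, it is a realization, and the two sides of \eqref{eq:action} differ by the minimal loss \cite[Theorems~5.2 and~5.3]{Liu22}. Its output thus belongs to $\cR_c(\pi)$. So does the output of ordinary rectified flow, by marginal preservation \cite{LGL23} and Jensen's inequality.

When the differential equation is not well posed, Chambolle and Hertrich \cite[Definitions~2 and~14]{CH26} allow any realization that solves it almost surely. Such realizations always exist. Their endpoint laws belong to $\cR_c(\pi)$ for the quadratic cost, with or without the gradient constraint. Statements about all $c$-orbits therefore cover all these algorithms, including every choice they allow.

\section{Generic Failure of \textit{c}-Rectified Flow}\label{sec:generic}

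\subsection{Rigidity of a Typical Coupling}

\begin{theorem}[Generic rigidity]\label{thm:main}
There is a dense $G_\delta$ set $\cG\subset\Pi$ such that every $\pi\in\cG$ is rigid, is induced by a transport map, and has support $\R^d\times\supp Q$. In particular, $\supp\mu_t^\pi=\R^d$ for every $t<1$.
\end{theorem}

The set $\cG$ does not depend on any cost.

\begin{corollary}[Generic non-convergence]\label{cor:fixed}
Let $\pi\in\cG$ and let $c$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item $\cR_c(\pi)=\{\pi\}$, and $\pi$ is not $c$-optimal.
\item If $c\in C^2$ and $\lambda I\preceq\nabla^2c\preceq\Lambda I$ for some $0<\lambda\le\Lambda$, then
\[
\inf\bigl\{L_{\pi,c}(f):f\in C_c^\infty((0,1)\times\R^d)\bigr\}=0.
\]
\end{enumerate}
Consequently, the couplings from which some $c$-orbit converges to a $c$-optimal coupling form a meagre subset of $\Pi$.
\end{corollary}

Non-optimal fixed points thus lie arbitrarily close to the independent coupling, to the optimal coupling, and to the fixed points of ordinary rectified flow found in \cite{WXLZ26}. An arbitrarily small perturbation of any iterate can stop the iteration forever. Neither zero loss nor full support of the interpolants certifies that a coupling is close to optimal.

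The proofs are in Appendix~\ref{app:generic}. The main step is to cut a coupling into narrow beams and make their space--time tubes disjoint for $t\in[\delta,1-\delta]$. The beams have absolutely continuous endpoint laws, so they cannot be replaced by finitely many segments. Instead, we view one beam from a frame in which it is at rest, and rearrange a second beam so that it sweeps out a set of tiny volume in that frame. Deleting the resting particles in this set separates the two beams.

The deleted mass must still be transported, and it could reconnect the tubes. We pair it with the far tails of $P$ and $Q$. It then travels so fast that it is outside the region of interest throughout $[\delta,1-\delta]$. The tubes are now separated by empty gaps, which no realization can cross. Finally, crossing remains unlikely for nearby couplings, so Baire's theorem applies.

\subsection{Absence of Convergence Rates: Gaussian Case Study}
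Rigid couplings also slow down the couplings near them, including smooth ones.

\begin{theorem}[Stalling on open sets]\label{thm:stall}
Let $\pi$ be rigid, let $c$ be admissible, and fix $K\in\mathbb N$ and $\varepsilon>0$. There is a neighborhood $V$ of $\pi$ such that every $c$-orbit with $\pi_0\in V$ satisfies $\sd(\pi_k,\pi)<\varepsilon$ for $0\le k\le K$.
\end{theorem}

\begin{corollary}[No uniform rate for Gaussian marginals]\label{cor:gauss}
Let $P,Q$ be nondegenerate Gaussians and let $c$ be admissible. For every $\pi\in\Pi$, $K\in\mathbb N$ and $\varepsilon>0$, there is a coupling $\pi_0$, induced by a $C^\infty$ diffeomorphism of $\R^d$, all of whose $c$-orbits satisfy
\[
\sd(\pi_k,\pi)<\varepsilon\qquad\text{for }0\le k\le K.
\]
One may instead take $\pi_0$ to have a smooth positive density on $\R^{2d}$.
\end{corollary}

For example, take $P=Q=\N(0,I_d)$. The mean squared displacement of a coupling ranges from $0$, attained by the optimal one, to $4d$. For every $K$, some smooth diffeomorphism still has mean squared displacement above $4d-\varepsilon$ after $K$ steps. Hence the contraction estimates of \cite{WXLZ26} cannot be extended to all smooth couplings with constants that depend only on the marginals.

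\section{The Regularity Threshold}\label{sec:threshold}

\subsection{Continuity at Interior Times}
Corollary~\ref{cor:fixed} does not assert that the infimum of the loss is attained. The next result gives a dense family for which it is attained by a classical gradient field.

\begin{theorem}[Dense fixed points with exact potentials]\label{thm:potential}
There is a dense set of couplings $\pi\in\Pi$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Distinct segments $\ell,\ell'\in\supp\pi$ satisfy $\ell_t\ne\ell'_t$ for all $0<t<1$.
\item Every realization of $\pi$, H\"older or not, has the law of the straight interpolation.
\item For every admissible $c$ there is a function $f$ such that $f$ and its spatial gradient are continuous on $(0,1)\times\R^d$, and
\[
\nabla f_t(\ell_t)=\nabla c(v(\ell))\qquad\text{for all }\ell\in\supp\pi,\ 0<t<1.
\]
In particular, $L_{\pi,c}(f)=0$, and the straight interpolation solves \eqref{eq:ode}.
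\end{enumerate}
\end{theorem}

\subsection{Continuity at the Initial Time}
Including the single time $t=0$ reduces this dense family to one coupling.

\begin{theorem}[Convergence under equicontinuity]\label{thm:positive}
Let $c(z)=|z|^2/2$.
\begin{enumerate}[label=(\roman*)]
\item If $L_{\pi,c}(f)=0$ and $\nabla f$ is continuous on $[0,1)\times\R^d$, then $\pi$ is optimal.
\item Let $(\pi_k)$ be iterates of the \textit{c}-rectified flow, with minimizing potentials $f^k$. Suppose that, along a subsequence, the fields $\nabla f^k$ are uniformly bounded and equicontinuous on compact subsets of $[0,1)\times\R^d$. Then the whole sequence $\pi_k$ converges to the optimal coupling.
\end{enumerate}
\end{theorem}

Part (ii) replaces the $C^{2+\alpha,1+\alpha}$ bounds in the quadratic convergence theorem of \cite{WXLZ26} by equicontinuity of the gradients, and it needs no uniform integrability. Both theorems of this section are proved in Appendix~\ref{app:threshold}.

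\begin{remark}[Scope]
Genericity is meant in the sense of Baire, and the construction uses very fine scales. Uniqueness is proved among processes with the prescribed marginals, as in \cite{CH26}; we do not claim it among solutions of \eqref{eq:ode} that violate those marginals. Our results do not decide whether the iteration converges from the exactly independent coupling of two smooth positive densities, and they do not cover compactly supported targets.
\end{remark}

\appendix

\section{Separation of Segments}\label{app:separation}

Throughout this appendix, fix $\delta\in(0,1/2)$ and put $I=[\delta,1-\delta]$. Two compact sets $K,K'\subset\R^{2d}$ are \emph{separated} if $K(t)\cap K'(t)=\emptyset$ for all $t\in I$. By compactness, sufficiently small closed neighborhoods of separated sets are separated.

\subsection{A Besicovitch Family with Bounded Densities}

\begin{lemma}\label{lem:brush}
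Let $J$ be a compact interval of length $L>0$, and let $a,\eta>0$. There are a compact set $F$ of affine functions $\R\to\R$ and a random element $A$ of $F$ such that:
\begin{enumerate}[label=(\roman*)]
\item $|A'(\sigma)|\le L+\dist(\sigma,J)$ for all $A'\in F$ and $\sigma\in\R$;
\item $|\{A'(\sigma):A'\in F\}|\le\eta$ for every $\sigma\in J$;
\item if $\dist(\sigma,J)\ge a$, then $A(\sigma)$ has a density bounded by $e^{L/a}/a$.
\end{enumerate}
\end{lemma}

The bound in (iii) does not depend on $\eta$. This is essential in Lemma~\ref{lem:thin}.

\begin{proof}
Write $J=[\sigma_0,\sigma_0+L]$ and take an integer $n\ge\max(2,4L/\eta)$. For $k\ge1$ set
\[
\sigma_k=\sigma_0+\frac{L\min(k,n)}{n},\qquad
\omega_k=\Bigl(1+\frac{L}{na}\Bigr)^{-\min(k,n)}.
\]
Let $F$ consist of the functions
\[
\sigma\longmapsto\sum_{k\ge1}\omega_k(\sigma-\sigma_k)D_kn^{-k},\qquad D_k\in\{0,\dots,n-1\},
\]
and obtain $A$ by taking independent uniform digits $D_k$. The set $F$ is a continuous image of a compact product space. Property (i) holds because $\sum_kD_kn^{-k}\le1$.

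For $\sigma\in J$, choose $1\le k\le n$ with $|\sigma-\sigma_k|\le L/n$. The $k$th term has absolute value at most $Ln^{-k}$, and so does the sum of all later terms. The earlier terms take at most $n^{k-1}$ values. The set in (ii) therefore has measure at most $n^{k-1}\cdot4Ln^{-k}\le\eta$.

Now let $\dist(\sigma,J)\ge a$. The numbers $\sigma-\sigma_k$ have a common sign, and
\[
|\sigma-\sigma_{k+1}|\le\Bigl(1+\frac{L}{na}\Bigr)|\sigma-\sigma_k|.
\]
Hence $b_k=\omega_k|\sigma-\sigma_k|$ is nonincreasing, is constant for $k\ge n$, and satisfies $b_n\ge ae^{-L/a}$. The variable $U=\sum_kD_kn^{-k}$ is uniform on $[0,1]$. Summation by parts gives, almost surely,
\[
|A(\sigma)|=b_nU+\sum_{k=1}^{n-1}(b_k-b_{k+1})\,n^{-k}\lfloor n^kU\rfloor.
\]
The sum is a nondecreasing function of $U$. The right side thus expands distances in $U$ by a factor of at least $b_n$, so its law has density at most $1/b_n$.
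\end{proof}

\subsection{Thinning and Separating Bundles}

A \emph{bundle} is a finite, compactly supported measure on $\R^{2d}$ whose two marginals are absolutely continuous. A bundle $\alpha'$ is an \emph{$\varepsilon$-modification} of $\alpha$ if its support lies in the $\varepsilon$-neighborhood of $\supp\alpha$ and
\[
\|\alpha'^0-\alpha^0\|+\|\alpha'^1-\alpha^1\|<\varepsilon.
\]
The errors of successive modifications add. A \emph{beam} with velocity $w$ is a positive multiple of the law of $(x,x+w)$, where $x$ is uniform on a ball.

Let $\chi_\rho$ be the uniform probability density on $B_\rho$. We use the elementary bound
\begin{equation}\label{eq:shift}
\|\chi_\rho(\cdot-z)-\chi_\rho\|\le C_d|z|/\rho.
\end{equation}

\begin{lemma}\label{lem:beams}
For every $\varepsilon>0$, each bundle has an $\varepsilon$-modification that is a finite sum of beams. Their velocities can be chosen different from any prescribed vector.
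\end{lemma}

\begin{proof}
Choose $\rho<\varepsilon/4$ so that $\|\alpha^j*\chi_\rho-\alpha^j\|<\varepsilon/4$ for $j=0,1$. Move the mass of $\alpha$ by distances at most $\rho'\le\rho$ to obtain a finitely supported measure whose velocities avoid the prescribed vector. Replace each atom $(x,y)$ by the law of $(x+z,y+z)$, with $z\sim\chi_\rho$ and the same total mass. By \eqref{eq:shift}, the new marginals differ from $\alpha^j*\chi_\rho$ by at most $C_d\|\alpha\|\rho'/\rho$. Take $\rho'$ small.
\end{proof}

For a compact set $K\subset\R^{2d}$, define its \emph{shadow} in the frame moving with velocity $w_0$ by
\[
\Sigma_{w_0}(K)=\{\ell_t-tw_0:\ell\in K,\ t\in I\}.
\]
A \emph{size} is one of the set functions
\[
\sz(K)=|\Sigma_{w_0}(K)|\qquad\text{or}\qquad
\sz(K)=\sup_{t\in I}\bigl|\{z_i:z\in K(t)\}\bigr|,\quad 1\le i\le d.
\]
We call the last $d$ of these \emph{widths}. Every size is monotone, subadditive, and invariant under the translations $(x,y)\mapsto(x+z,y+z)$.

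A strict upper bound on a size persists for small closed neighborhoods of $K$. For shadows this follows from outer regularity of Lebesgue measure. For widths, apply outer regularity at each $t$. The resulting bound also holds at nearby times, and finitely many such time intervals cover $I$.

\begin{lemma}[Thinning]\label{lem:thin}
Given a bundle $\alpha$, finitely many sizes and $\varepsilon>0$, there is an $\varepsilon$-modification $\alpha'$ with $\sz(\supp\alpha')<\varepsilon$ for each of these sizes.
\end{lemma}

\begin{proof}
Strict bounds persist under sufficiently small modifications, so we can treat the sizes one at a time. By Lemma~\ref{lem:beams}, subadditivity and translation invariance, it suffices to treat a single beam. We may normalize it to have first marginal $\chi_\rho$. Let $w$ be its velocity. If $\sz$ is the volume of the shadow in the frame $w_0$, we may assume $w\ne w_0$.

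\medskip\noindent\textbf{Step 1: A thin bundle near one segment.}
Let $0<r\le\delta/4$ and $\eta>0$. We construct a probability measure $\nu$, supported within distance $C_0r$ of the segment $(0,w)$, such that
\begin{equation}\label{eq:nu}
\nu^0,\nu^1\le C_0r^{-d},\qquad \sz(\supp\nu)\le C_0\eta.
\end{equation}
Here $C_0$ is independent of $r$ and $\eta$.

For the shadow, put $u=w-w_0$ and choose a unit vector $e\perp u$, which is possible since $d\ge2$. Take $A$ from Lemma~\ref{lem:brush} with $J=[\delta/2,1-\delta/2]$ and $a=\delta/4$. Independently, let $s$ be uniform on $[0,r]$ and let $\xi$ be uniform on a unit cube at the origin of $\{u,e\}^\perp$, with $\xi=0$ if $d=2$. Let $\nu$ be the law of the segment
\[
\ell_t=tw_0+(s+t)u+rA(s+t)e+r\xi.
\]
This expression is affine in $t$, and it lies within $O(r)$ of $tw$ on $[0,1]$.

Both $s$ and $s+1$ are at distance at least $a$ from $J$. Conditioning on $s$ and applying Lemma~\ref{lem:brush}(iii) gives the density bounds in \eqref{eq:nu}. For $t\in I$ we have $s+t\in J$. The shadow of $\supp\nu$ is therefore contained in the set of points
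\[
\sigma u+rA'(\sigma)e+r\xi,\qquad \sigma\in J,\ A'\in F,\ \xi\text{ in the closed cube}.
\]
By Fubini's theorem and Lemma~\ref{lem:brush}(ii), this set has volume at most $|u|r^{d-1}\eta$.

For the $i$th width, take $J=I$ and $a=\delta$, and use
\[
\ell_t=tw+rA(t)e_i+r\xi,
\]
with $\xi$ uniform on a unit cube at the origin of $e_i^\perp$. Lemma~\ref{lem:brush} gives \eqref{eq:nu} directly.

\medskip\noindent\textbf{Step 2: Recovering the marginals.}
Let $z_1,\dots,z_N$ be independent with density $\chi_\rho$. Let $\alpha'$ be the average of the translates of $\nu$ by $(z_k,z_k)$. Its support lies within $C_0r$ of the beam's support, and
\[
\sz(\supp\alpha')\le NC_0\eta.
\]
The expectation of $\alpha'^j$ is $\chi_\rho*\nu^j$. By \eqref{eq:shift}, this differs from the $j$th marginal of the beam by at most $C_dC_0r/\rho$. By independence and \eqref{eq:nu},
\[
\E\int|\alpha'^j-\chi_\rho*\nu^j|^2\le\frac1N\int(\nu^j)^2\le\frac{C_0r^{-d}}{N}.
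\]
Both densities vanish outside a fixed ball of radius $\rho+C_0r$. The Cauchy--Schwarz inequality thus bounds the expected $L^1$ error by $C(r)N^{-1/2}$, with $C(r)$ independent of $\eta$.

Choose first $r$ small, then $N$ large, and finally $\eta$ small. Some outcome of $z_1,\dots,z_N$ then gives the required modification.
\end{proof}

\begin{lemma}[Separation]\label{lem:separate}
Given bundles $\alpha_1,\dots,\alpha_N$ and $\varepsilon>0$, there are $\varepsilon$-modifications whose supports are pairwise separated and have all widths below $\varepsilon$.
\end{lemma}

\begin{proof}
Consider first two bundles $\alpha$ and $\beta$. By Lemma~\ref{lem:beams}, replace $\beta$ by an $\varepsilon/2$-modification $\sum_{j=1}^n\beta_j$, where $\beta_j$ is a beam with velocity $w_j$. Let $H$ bound all the densities $\beta_j^0$.

By Lemma~\ref{lem:thin}, $\alpha$ has an $\varepsilon$-modification $\alpha'$ such that each shadow $\Sigma_{w_j}(\supp\alpha')$ lies in an open set $O_j$ with $|O_j|<\varepsilon/(4nH)$. Delete from $\beta_j$ the segments that start in $O_j$. This removes total mass less than $\varepsilon/4$, so the remaining measure $\beta'$ is an $\varepsilon$-modification of $\beta$.

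Every segment in $\supp\beta'$ has the form $t\mapsto x+tw_j$ with $x\notin O_j$. If it met some $\ell\in\supp\alpha'$ at a time $t\in I$, we would have $x=\ell_t-tw_j\in O_j$. The two supports are therefore separated.

Apply this procedure to each of the finitely many pairs in turn. At each stage choose the tolerance small enough to preserve the earlier separations and to keep the accumulated errors below $\varepsilon$. Finish by applying Lemma~\ref{lem:thin} to the widths, again with a sufficiently small tolerance.
\end{proof}

\subsection{Restoring the Exact Marginals}

A set $\Gamma\subset\R^{2d}$ is monotone if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\Gamma$. Call $\pi\in\Pi$ \emph{tame} if its support is monotone outside some compact set.

\begin{lemma}\label{lem:tame}
Tame couplings are dense in $\Pi$. If $\pi$ is tame, then:
\begin{enumerate}[label=(\roman*)]
\item for every $R$, the segments of $\supp\pi$ that meet $I\times\overline{B_R}$ form a bounded set;
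\item $\pi\{|x|>M,\ |y|>M\}>0$ for every $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
To approximate a coupling, keep its restriction to a large ball and couple the two remaining marginals optimally for the quadratic cost. An optimal coupling has monotone support, and the mass that was changed tends to zero.

Let $\Gamma$ be the monotone part of $\supp\pi$. For $\ell,\ell'\in\Gamma$ and $t\in I$,
\[
|\ell_t-\ell'_t|^2\ge(1-t)^2|x-x'|^2+t^2|y-y'|^2\ge\delta^2|\ell-\ell'|^2.
\]
Fixing $\ell'$ proves (i).

Since $\supp P=\R^d$, the first projection of $\Gamma$ is dense outside a ball. Choose finitely many $(x_j,y_j)\in\Gamma$ such that the convex hull of the $x_j$ contains $\overline{B_{M+1}}$. If $(x,y)\in\Gamma$ and $|x|\le M$, then
\[
\langle y,x_j-x\rangle\le\langle y_j,x_j-x\rangle\le C_M\qquad\text{for all }j.
\]
For $y\ne0$, take a convex combination of the $x_j$ equal to $x+y/|y|$. This gives $|y|\le C_M$. Hence every segment of $\supp\pi$ with $|y|$ sufficiently large has $|x|>M$. Such segments have positive mass because $\supp Q$ is unbounded.
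\end{proof}

\begin{proposition}[Exact separation in a compact region]\label{prop:exact}
Let $\pi$ be tame and let $R,\varepsilon>0$. There are a tame $\pi'\in\Pi$ with $\sd(\pi,\pi')<\varepsilon$ and nonempty compact sets $K_1,\dots,K_N\subset\R^{2d}$ such that:
\begin{enumerate}[label=(\roman*)]
\item the $K_i$ are pairwise separated, have diameter less than $\varepsilon$, and lie within distance $\varepsilon$ of $\supp\pi$;
\item all widths of $\bigcup_iK_i$ are less than $\varepsilon$;
\item every segment of $\supp\pi'$ that meets $I\times\overline{B_R}$ belongs to $\bigcup_iK_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $D=I\times\overline{B_R}$. By Lemma~\ref{lem:tame}(i), choose $M_0$ so that the ball $\{|\ell|<M_0\}$ has positive $\pi$-mass and contains every segment of $\supp\pi$ meeting $D$. Let $\pi_{\rm in}$ and $\pi_{\rm out}$ be the restrictions of $\pi$ to this ball and to its complement. No segment of $\supp\pi_{\rm out}$ meets $D$.

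Choose $M>(R+M_0)/\delta$. By Lemma~\ref{lem:tame}(ii), there are $m_0>0$ and a compactly supported probability measure $\kappa$ on $\{|x|>M,\ |y|>M\}$ with $m_0\kappa\le\pi_{\rm out}$. These choices are made before any modification.

Write $\pi_{\rm in}=\sum_{i=1}^N\alpha_i$, where the $\alpha_i$ are nonzero bundles whose supports have diameter at most $\varepsilon/2$. For a small $\eta>0$, let $\alpha_i'$ be the $\eta$-modifications given by Lemma~\ref{lem:separate}. Put $K_i=\supp\alpha'_i$ and $\alpha'=\sum_i\alpha_i'$. Properties (i) and (ii) hold when $\eta$ is small.

We next trim $\alpha'$ so that its marginals do not exceed those of $\pi_{\rm in}$. Define
\[
\alpha''(\diff x,\diff y)=
\min\Bigl(1,\frac{\pi_{\rm in}^0(x)}{\alpha'^0(x)}\Bigr)
\min\Bigl(1,\frac{\pi_{\rm in}^1(y)}{\alpha'^1(y)}\Bigr)\,\alpha'(\diff x,\diff y).
\]
The ratios are defined $\alpha'$-almost everywhere. We have $\alpha''^j\le\pi_{\rm in}^j$ for $j=0,1$, and
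\[
\|\alpha'-\alpha''\|\le\sum_{j=0}^1\|\alpha'^j-\pi^j_{\rm in}\|\le N\eta.
\]
The remainders $\lambda^j=\pi_{\rm in}^j-\alpha''^j$ are nonnegative measures supported in $\overline{B_{M_0}}$. They have the same mass $m\le2N\eta$. Take $\eta$ so small that $m\le m_0$, and set
\[
\pi'=\alpha''+(\pi_{\rm out}-m\kappa)+\lambda^0\otimes\kappa^1+\kappa^0\otimes\lambda^1.
\]
This is a nonnegative measure with marginals $P$ and $Q$. It is tame, because its support is contained in the union of $\supp\pi$ and a compact set.

A segment in the support of either product term satisfies $|\ell_t|\ge\delta M-M_0>R$ for all $t\in I$. The second term also has no segment meeting $D$. This proves (iii).

Finally, the masses $\alpha''(K_i)$ and $\|\alpha_i\|$ differ in total by at most $2N\eta$. Their common parts can be matched at distance at most $\varepsilon/2+\eta$, and $\pi_{\rm out}-m\kappa$ is common to both couplings. Hence
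\[
\sd(\pi,\pi')\le\varepsilon/2+\eta+4N\eta,
\]
which is less than $\varepsilon$ for small $\eta$.
\end{proof}

\section{Proof of Section~\ref{sec:generic}}\label{app:generic}

For $n\ge3$, put $I_n=[1/n,1-1/n]$. Let $H_n$ be the set of paths $\omega$ on $[0,1]$ with $|\omega_t-\omega_s|\le n|t-s|^{1/n}$ for all $s,t$. These sets increase with $n$, and their union is the set of H\"older paths.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Say that $\pi$ has property $(\mathrm R_n)$ if
\begin{equation}\label{eq:Rn}
\bP\Bigl(Z\in H_n,\ \sup_{t\in I_n}|Z_t-X_t|>\frac1n\Bigr)\le\frac1n
\end{equation}
whenever $X$ is its straight interpolation and $Z$ is a realization on the same probability space with $Z_{1/2}=X_{1/2}$. Let $\cU_n$ be the interior of the set of couplings with this property.

\medskip\noindent\textbf{Step 1: Each $\cU_n$ is dense.}
Let $\pi$ be tame and let $0<\varepsilon<1/n$. Choose $R>1$ with
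\[
P\{|x|>R-1\}+Q\{|y|>R-1\}\le\frac1{2n}.
\]
Apply Proposition~\ref{prop:exact} with $I=I_n$ to obtain $\pi'$ and $K_1,\dots,K_N$. Since tame couplings are dense, it suffices to show that $\pi'\in\cU_n$.

Choose $g>0$ such that $\varepsilon+3g\le1/n$ and
\[
\dist(K_i(t),K_j(t))>4g\qquad\text{for all }t\in I_n,\ i\ne j.
\]
Put $h_i(t,z)=\dist(z,K_i(t))$. These functions are $1$-Lipschitz in $z$ and $\Lambda$-Lipschitz in $t$, where $\Lambda$ bounds the speeds of the segments in $\bigcup_iK_i$. Define the compact sets
\begin{align*}
\mathsf M&=\bigl\{(t,z)\in I_n\times\overline{B_R}:\ g\le\min_ih_i(t,z)\le2g\bigr\},\\
\mathsf N&=\bigl\{\ell\in\overline{B_{R-1}}\times\overline{B_{R-1}}:\ \min_i\dist(\ell,K_i)\ge g\bigr\}.
\end{align*}
By Proposition~\ref{prop:exact}(iii), no segment of $\supp\pi'$ meets $\mathsf M$ or belongs to $\mathsf N$. The portmanteau theorem shows that, as $\pi''\to\pi'$,
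\begin{equation}\label{eq:small}
\pi''(\mathsf N)\to0,\qquad
m(\pi''):=\int_0^1\mu_t^{\pi''}\{z:(t,z)\in\mathsf M\}\,\diff t\to0.
\end{equation}

Let $X,Z$ be as in \eqref{eq:Rn} for a coupling $\pi''$. Outside an event of probability at most $1/(2n)+\pi''(\mathsf N)$, the segment $X$ stays in $\overline{B_{R-1}}$ and is at distance less than $g$ from some $K_i$. Work on this good event. Then $h_i(1/2,Z_{1/2})<g$. Moreover, at any time when $h_i(t,Z_t)\le2g$,
\[
|Z_t-X_t|\le2g+\varepsilon+g\le1/n,\qquad\text{and hence}\qquad |Z_t|\le R.
\]

Suppose that $|Z_t-X_t|>1/n$ for some $t\in I_n$. Then $h_i(t,Z_t)>2g$. By continuity, there is an interval $[s,s']\subset I_n$ on which $h_i(t,Z_t)$ stays in $[g,2g]$, taking the value $g$ at one end and $2g$ at the other. On this interval all other $h_j(t,Z_t)$ exceed $2g$, so $(t,Z_t)\in\mathsf M$.

If also $Z\in H_n$, then $g\le(n+\Lambda)|s'-s|^{1/n}$. The path thus spends time at least $\tau=(g/(n+\Lambda))^n$ in $\mathsf M$. Since $Z$ has the marginals $\mu_t^{\pi''}$, its expected time in $\mathsf M$ is exactly $m(\pi'')$. By Markov's inequality, the left side of \eqref{eq:Rn} is at most
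\[
\frac1{2n}+\pi''(\mathsf N)+\frac{m(\pi'')}{\tau}.
\]
By \eqref{eq:small}, this is at most $1/n$ for all $\pi''$ near $\pi'$, uniformly in $Z$. Thus $\pi'\in\cU_n$.

\medskip\noindent\textbf{Step 2: Every $\pi\in\bigcap_n\cU_n$ is rigid.}
Let $Z$ be a H\"older realization of $\pi$. The variables $Z_{1/2}$ and $X_{1/2}$ have the same law, so by the gluing lemma we may assume that they are equal. The events in \eqref{eq:Rn} increase with $n$ and have probability at most $1/n$. They are therefore all null. It follows that $Z=X$ on $(0,1)$ almost surely, and on $[0,1]$ by continuity.

\medskip\noindent\textbf{Step 3: Full support and determinism.}
If $O\subset\R^{2d}$ is open and $(P\otimes Q)(O)>0$, then $\{\pi:\pi(O)>0\}$ is open. It is dense, as one sees by mixing any coupling with a small multiple of $P\otimes Q$. Intersecting over a countable base shows that the couplings with support $\R^d\times\supp Q$ form a dense $G_\delta$ set.

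The function
\[
\pi\longmapsto\inf_{T\in C(\R^d;\R^d)}\int\min(1,|y-T(x)|)\,\diff\pi
\]
is upper semicontinuous, and it vanishes exactly on the couplings induced by maps. These therefore form a $G_\delta$ set. To see that they are dense, partition $\R^d$ into small cubes $C$. Since $P$ has no atoms, $P|_C$ can be mapped onto the measure $\pi(C\times\cdot)$. The resulting map induces a coupling whose $\sd$-distance from $\pi$ is at most the diameter of the cubes.

Let $\cG$ be the intersection of these two sets with $\bigcap_n\cU_n$. It is dense by Baire's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
(i) By \eqref{eq:growth}, a realization satisfying \eqref{eq:action} has $\dot Z\in L^p(0,1)$ almost surely. Its paths are H\"older, so rigidity gives $\cR_c(\pi)=\{\pi\}$.

If $\pi$ were optimal, its support $\R^d\times\supp Q$ would be $c$-cyclically monotone. Fix distinct $y,y'\in\supp Q$. Applying the two-point inequality in both orders shows that $c(y-x)-c(y'-x)$ is constant in $x$. Then $\nabla c(y-x)=\nabla c(y'-x)$, which contradicts strict convexity.

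(ii) Put $\mu=\mu_t^\pi\,\diff t$. We use the superposition principle \cite[Theorem~8.2.1]{AGS08}: if $b\in L^2(\mu;\R^d)$ and $\partial_t\mu_t^\pi+\nabla\cdot(b_t\mu_t^\pi)=0$, then some realization has absolutely continuous paths solving $\dot Z_t=b_t(Z_t)$. This realization has finite energy, so by rigidity it is the straight interpolation. Hence
\begin{equation}\label{eq:b}
X_1-X_0=b_t(X_t)\qquad\text{for almost every $t$, almost surely.}
\end{equation}
The conditional velocity $b=\bar v$ satisfies the continuity equation. So does $b=\bar v+w$, whenever $w\in L^2(\mu;\R^d)$ is orthogonal to all spatial gradients of functions in $C_c^\infty((0,1)\times\R^d)$. Applying \eqref{eq:b} to both fields gives $w=0$.

These gradients are therefore dense in $L^2(\mu;\R^d)$. In particular they approximate $\nabla c(\bar v)$, which is square integrable because $\nabla c$ is Lipschitz. The claim follows from \eqref{eq:b} and the bound $m_c(v,\xi)\le|\xi-\nabla c(v)|^2/(2\lambda)$.

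By (i), the set in the last assertion is disjoint from $\cG$, and so it is meagre.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
We first show that $\pi^j\to\pi$ and $\widetilde\pi^j\in\cR_c(\pi^j)$ imply $\widetilde\pi^j\to\pi$. Let $Z^j$ be the corresponding realizations. By \eqref{eq:growth} and \eqref{eq:action},
\[
\sup_j\E\int_0^1|\dot Z^j_t|^p\,\diff t<\infty.
\]
Since $Z_0^j\sim P$, their laws are tight in $C([0,1];\R^d)$. Any subsequential limit has the time marginals $\mu_t^\pi$. By lower semicontinuity it also has finite $p$-energy, and hence H\"older paths. Rigidity identifies it as the straight interpolation of $\pi$. Thus $\widetilde\pi^j\to\pi$.

It follows that every neighborhood $V$ of $\pi$ contains a neighborhood $V'$ with $\cR_c(V')\subset V$. Start with the $\varepsilon$-ball about $\pi$ and apply this fact $K$ times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
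Choose a rigid coupling within $\varepsilon/2$ of $\pi$, and apply Theorem~\ref{thm:stall} with $\varepsilon/2$. It remains to show that each of the two classes of smooth couplings is dense in $\Pi$.

After centering, let $(X,Y)$ be any coupling, and let $(X',Y')\sim P\otimes Q$ be independent of it. For $0<s<1$, the vector
\[
\sqrt{1-s}\,(X,Y)+\sqrt s\,(X',Y')
\]
has marginals $P,Q$ and a smooth positive density. It converges to $(X,Y)$ as $s\to0$.

For diffeomorphisms we use the approximation theorem of Brenier and Gangbo \cite{BG03}. For $d\ge2$, every coupling of Lebesgue measure on the unit cube with itself is a weak limit of couplings induced by smooth volume-preserving diffeomorphisms of the cube. Every nondegenerate Gaussian is the image of Lebesgue measure on $(0,1)^d$ under a smooth diffeomorphism, namely the coordinatewise Gaussian quantile map followed by an affine map. Composing with these diffeomorphisms transfers the approximation to $\Pi$.
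\end{proof}

\section{Proof of Section~\ref{sec:threshold}}\label{app:threshold}

\subsection{Proof of Theorem~\ref{thm:potential}}

\begin{lemma}\label{lem:gradient}
Let $\mathsf S$ be a relatively closed subset of $(0,1)\times\R^d$. Suppose that $\{z_i:(t,z)\in C\}$ is Lebesgue null for every compact $C\subset\mathsf S$, every $t$ and every $i$. Then, for every continuous $b:\mathsf S\to\R^d$, there is a function $f$ such that $f$ and $\nabla_zf$ are continuous on $(0,1)\times\R^d$ and $\nabla_zf=b$ on $\mathsf S$.
\end{lemma}

\begin{proof}
Extend $b$ continuously and use a locally finite partition of unity. It then suffices to treat a nonzero field $b$ with compact support in an open set $O\Subset(0,1)\times\R^d$, and to find $f$ vanishing outside $O$. Put $\beta=\sup|b|$. We first construct $\phi\in C_c^\infty(O)$ with
\begin{equation}\label{eq:step}
|\phi|\le\beta,\qquad|\nabla_z\phi|\le2\beta,\qquad |b-\nabla_z\phi|\le\beta/2\ \text{ on }\mathsf S.
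\end{equation}

Take $\tilde b\in C_c^\infty(O;\R^d)$ within $\beta/4$ of $b$. The planar set
\[
C^i=\{(t,z_i):(t,z)\in\mathsf S\cap\overline O\}
\]
is compact, and its section at each time is null. Choose a smooth function $0\le\psi_i\le1$ that equals one on $C^i$ and is supported in its $\eta$-neighborhood. Put
\[
u_i(t,z)=\int_{-\infty}^{z_i}\psi_i(t,s)\,\diff s,\qquad \phi=\sum_{i=1}^d\tilde b_iu_i.
\]
Outer regularity at each time and compactness give $\sup|u_i|\to0$ as $\eta\to0$. Now
\[
\nabla_z\phi=\sum_i\tilde b_i\psi_ie_i+\sum_iu_i\nabla_z\tilde b_i.
\]
The first sum has norm at most $5\beta/4$ and equals $\tilde b$ on $\mathsf S$. The second sum and $\phi$ tend to zero uniformly. Thus \eqref{eq:step} holds for small $\eta$.

Truncate $b-\nabla_z\phi$ radially at norm $\beta/2$. The truncated field is continuous, has compact support in $O$, and is unchanged on $\mathsf S$. Repeat the construction with this field, and continue. The resulting series and its series of spatial gradients converge uniformly. Their sums are the required $f$ and $\nabla_zf$.
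\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Start from any tame coupling $\pi^{(2)}$. For $n\ge3$, apply Proposition~\ref{prop:exact} to $\pi^{(n-1)}$ with $I=I_n$, $R=n$ and tolerance $\varepsilon_n$. This gives $\pi^{(n)}$ and sets $K_i^n$.

Choose $r_n\in(0,1)$ so small that the closed $r_n$-neighborhoods $\widetilde K_i^n$ remain separated on $I_n$, have diameter below $\varepsilon_n$, and have a union whose widths are below $\varepsilon_n$. Choose the later tolerances so that $\sum_{k>n}\varepsilon_k\le r_n$. We can also make $\sum_n\varepsilon_n$ arbitrarily small. Then $\pi^{(n)}$ converges to some $\pi\in\Pi$ as close to $\pi^{(2)}$ as we wish, so these limits form a dense set.

Put $S=\supp\pi$. We claim that
\begin{equation}\label{eq:nested}
\text{every $\ell\in S$ that meets $I_n\times B_{n-1}$ belongs to }\textstyle\bigcup_i\widetilde K_i^n.
\end{equation}
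First take such a segment in $\supp\pi^{(k)}$, with $k>n$. By Proposition~\ref{prop:exact}, it is within $\varepsilon_k$ of a segment in $\supp\pi^{(k-1)}$, which meets $I_n\times B_{n-1+\varepsilon_k}$. Continue backwards. The total displacement is at most $r_n<1$, so every segment in the chain meets $I_n\times B_n$, and the proposition applies at each stage. The chain ends in some $K_i^n$. Every point of $S$ is a limit of points of $\supp\pi^{(k)}$, and $B_{n-1}$ is open. This proves \eqref{eq:nested}.

Two segments of $S$ that meet at an interior time belong to the same $\widetilde K_i^n$ for all large $n$. They coincide because $\varepsilon_n\to0$. This proves (i).

The continuous map $(t,\ell)\mapsto(t,\ell_t)$ from $(0,1)\times S$ to $(0,1)\times\R^d$ is therefore injective. It is proper by \eqref{eq:nested}. Hence it is a homeomorphism onto a relatively closed set $\mathsf S$.

Let $Z$ be any realization. Almost surely, $(t,Z_t)\in\mathsf S$ for all rational $t\in(0,1)$, and then for all $t\in(0,1)$. Thus $Z_t=\ell(t)_t$ for a continuous curve $\ell(t)$ in $S$. On any compact time interval, and for all large $n$, this curve lies in the union of the disjoint compact sets $\widetilde K_i^n$. By connectedness it stays in one of them. It is therefore constant. So $Z$ is the unique segment of $S$ with midpoint $Z_{1/2}$. The same holds for $X$, and $Z_{1/2}$ and $X_{1/2}$ have the same law. This proves (ii).

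Finally, $b(t,\ell_t)=\nabla c(v(\ell))$ defines a continuous field on $\mathsf S$. The width bounds and \eqref{eq:nested} verify the hypothesis of Lemma~\ref{lem:gradient}, which provides $f$. Since $m_c(v,\nabla c(v))=0$ and $\nabla c^*(\nabla c(v))=v$, this proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive}}

\begin{proof}
(i) Zero loss and continuity imply
\begin{equation}\label{eq:zero}
v(\ell)=\nabla f_t(\ell_t)\qquad\text{for all }\ell\in\supp\pi,\ 0\le t<1.
\end{equation}
Put $\varphi(x)=|x|^2/2+f_0(x)$ and $T=\nabla\varphi$. Taking $t=0$ shows that $\pi$ is induced by the continuous map $T$. Since $\supp P=\R^d$, the support of $\pi$ is the whole graph of $T$. By \eqref{eq:zero}, two segments of this graph that meet at a time $t<1$ have the same velocity, and hence coincide.

Suppose that $\varphi$ is not convex. Then there are $x_0,x_1$ and $\eta>0$ such that
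\[
G(x)=\varphi(x)-\varphi(x_0)-\langle T(x_0),x-x_0\rangle+\frac\eta2|x-x_0|^2
\]
is negative at $x_1$. Minimize $G$ over the closed ball of radius $|x_1-x_0|$ about $x_0$. A minimizer $x'$ differs from $x_0$, and it satisfies $\nabla G(x')=-\theta(x'-x_0)$ for some $\theta\ge0$. Therefore
\[
T(x')-T(x_0)=-(\eta+\theta)(x'-x_0).
\]
The distinct segments starting at $x_0$ and $x'$ then meet at time $(1+\eta+\theta)^{-1}<1$, a contradiction. So $\varphi$ is convex, and $\pi$ is optimal by Brenier's theorem.

(ii) By Liu's identity for \eqref{eq:action} and Jensen's inequality, $L_{\pi_k,c}(f^k)$ is at most the decrease of the transport cost at step $k$. The costs are therefore nonincreasing, and the losses tend to zero.

By compactness of $\Pi$ and the Arzel\`a--Ascoli theorem, we may pass to a further subsequence along which $\pi_k\to\pi$ and $\nabla f^k$ converges locally uniformly on $[0,1)\times\R^d$. A locally uniform limit of spatial gradients is a spatial gradient, say $\nabla f$, and it is continuous. The Skorokhod representation theorem and Fatou's lemma give $L_{\pi,c}(f)=0$. By (i), $\pi$ is optimal.

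The transport cost is continuous on $\Pi$ and monotone along the full sequence, so it converges to the optimal value. Every limit point of $(\pi_k)$ is thus optimal. The optimal coupling is unique because $P$ is absolutely continuous, and hence the whole sequence converges to it.
\end{proof}

\end{document}
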